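# The logarithmic cost of detecting the large entries of a sparse covariance matrix by adaptive linear measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shwartz and Nadler showed that the large entries of an approximately sparse $p\times p$ sample covariance matrix of $n$ observations can be found in $O(np\log^2p)$ operations, when each row has boundedly many of them. They asked whether logarithmic factors are necessary, and what changes when the small entries are bounded in a norm other than $L_2$. We study both questions for algorithms that, like theirs, see the data only through linear measurements of the sample covariance matrix. The measurements may be adaptive and are answered exactly.

For fixed sparsity parameters allowing at least two large entries per row, and $n\ge Cp$, we prove that $\Theta(p\log p)$ measurements are necessary and sufficient. If each is an inner product costing $n$ operations, the optimal runtime is $\Theta(np\log p)$. With the $L_q$-norm, the number of measurements is $\Theta(p^{2-2/q}\log p)$ for $2\le q<\infty$. For $1\le q<2$ it is $O(p(\log p)^{q/2}\log\log p)$, which is tight up to the last factor if sparsity is required only on average over the rows.

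For Gaussian data with at most $s\to\infty$ disjoint pairs of correlation $\rho$, we find the sharp threshold $(1+o(1))\,p^2\log s/(n\rho^2)$, provided $n\gg p$ and $\log p\ll n\rho^2\ll p\log s/\log p$. The main tool is a bound on the information in exact adaptive measurements of a Wishart matrix.

*Keywords:* sparse covariance matrix, lower bounds, adaptive measurements, Wishart distribution.

## 1 Introduction

Let $S$ be the sample covariance matrix of $n$ observations of $p$ variables. Each entry is an inner product of two vectors of length $n$, so evaluating all of them takes $O(np^2)$ operations. Often only the entries above a threshold $\mu$ matter. Suppose each row has at most $r$ such entries, and the rest of the row has $L_2$-norm below $\mu/2$. Shwartz and Nadler [1] gave two algorithms that locate the large entries, the faster one in $O(nrp\log^2p)$ operations. Evaluating these entries at known locations takes $O(nrp)$ operations. They asked whether the gap can be reduced or is forced by a lower bound, and whether other norms, such as $L_1$, lead to different answers.

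Both of their algorithms learn about the data only by taking inner products between linear combinations of the variables. Such an inner product is a linear function of $S$. In this paper we determine how many linear functions of $S$ must be evaluated. Each may depend on all earlier answers, the answers are exact real numbers, and other computation is free.

The difficulty is that the only noise in the answers is the sampling noise of $S$ itself. Its entries are dependent, and an adaptive algorithm may try to learn and cancel it. In Section 3 we show that for Gaussian data with $n\ge2p$, and small perturbations of the identity covariance, the information in the answers obeys the bound for independent Gaussian noise, up to a constant factor. The factor tends to one as $n/p\to\infty$ and the perturbation vanishes.

In Section 4 we apply this to finding at most $s$ disjoint pairs of variables with correlation $\rho$. For $n\ge 2p$ and $\rho$ below an absolute constant, the number $m$ of measurements must satisfy
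$$mn\ \ge\ c\,p^2\log(2s)/\rho^2 .$$
Thus, when each measurement costs $n$ operations, no sample size in this range gives a runtime sub-quadratic in $p$. Under the asymptotic conditions in the abstract we also find the exact constant.

In Section 5 we return to the setting of [1], with fixed $r\ge2$, a fixed ratio between the small and large entries, and $n\ge Cp$. For inner-product algorithms, exactly one of the two logarithms can be removed. We then show that the $L_1$-norm requires asymptotically fewer measurements than the $L_2$-norm, and that any $L_q$-norm with $q>2$ requires polynomially more.

### 1.1 Related works

Sketching algorithms for this task were given by Pagh [2] and by Cormode and Dark [3]. Our runtime upper bound is a direct use of CountSketch [4], and we claim no novelty for it. Valiant [5], and recently Bringmann, Fischer and Nakos [6], combine compression with fast matrix multiplication. This evaluates many inner products at an average cost below $n$, so our runtime bounds do not apply to it.

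The closest lower bound is that of Dagan and Shamir [7]. To detect one correlated pair in a stream, the product of the sample size, the number of passes and the number of memory bits must be at least $p^2/\rho^2$, up to logarithmic factors. Their Gaussian theorem requires $\rho$ to be below roughly $p^{-3}$. Their algorithms may be nonlinear, so neither model contains the other. Our bound allows real-valued answers and constant $\rho$, and it determines the logarithmic factor, which is the subject of the question in [1]. Lugosi et al. [8] prove lower bounds for queries to single entries of a covariance matrix.

Wishart matrices have been used for lower bounds on matrix-vector queries [9, 10]. Those proofs use the fact that a smaller Wishart matrix remains after each query, which fails for scalar measurements. Dorn et al. [11] treat scalar measurements, in the context of convex optimization, by restricting the Wishart density to an affine slice. We start from the same description. They bound the posterior mean of the inverse matrix, whereas we compare the laws of the answers under two population covariances. Approximating the whole Wishart matrix by a Gaussian one in total variation would require $n\gg p^3$ [12].

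For vectors in independent Gaussian noise, the limits of adaptive sensing are well studied [13, 14, 15]. The factor $\log s$ in exact support recovery, and the use of sequential elimination to attain it, come from [14, 15]. For approximate sparse recovery, adaptivity reduces a logarithm to an iterated logarithm [16]. Our result shows that it cannot do so here, because the algorithm must make sure that no large entry was missed.

## 2 Notation and Problem Setup

We write $\|A\|$ and $\|A\|_F$ for the operator and Frobenius norms. The space $\mathbb S$ of symmetric $p\times p$ matrices, $p\ge2$, carries the inner product $A\bullet B=\operatorname{tr}(AB)$. Logarithms are natural, KL is the Kullback–Leibler divergence, and $c,C$ are positive absolute constants that may change between occurrences.

As in [1], $\mathbf x_j\in\mathbb R^n$ holds the observations of variable $j$, and the inner product is normalized so that $S_{ij}=\langle\mathbf x_i,\mathbf x_j\rangle$. For Gaussian data we take the mean to be known and zero. Then $W=nS$ is Wishart with $n$ degrees of freedom. Subtracting the sample mean only replaces $n$ by $n-1$.

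Let $J_\mu(S)=\{(i,j):|S_{ij}|\ge\mu\}$. Following [1], $S$ is *$(r,\mu,R,q)$-sparse* if each row has at most $r$ entries in $J_\mu(S)$ and its other entries have $L_q$-norm at most $R$. We call $S$ *$(r,\mu,R,q)$-sparse on average* if it satisfies the weaker conditions
$$|J_\mu(S)|\le rp,\qquad \sum_{(i,j)\notin J_\mu(S)}|S_{ij}|^q\le pR^q .$$

**Problem Setup.** An *algorithm with $m$ measurements* chooses $A_1,\dots,A_m\in\mathbb S$ in turn and receives the numbers $A_t\bullet S$. Each $A_t$, and the final output, is a Borel function of a random seed and the preceding answers. The *transcript* $T$ consists of the seed and all answers. Its law for $N(0,\Sigma)$ data is denoted $\mathbb P_\Sigma$.

An *inner-product algorithm* accesses the data only by forming linear combinations of the $\mathbf x_j$ and taking inner products between them, each inner product costing at least $n$ operations. Since
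$$\Big\langle\sum_i u_i\mathbf x_i,\sum_j v_j\mathbf x_j\Big\rangle=u^TSv,$$
every inner product is one measurement, or two if the coefficients are complex. Both algorithms of [1] are of this type.

## 3 Adaptive measurements of a sample covariance matrix

The following theorem is our main technical result. All proofs appear in the appendix.

**Theorem 1.** *Let $n\ge2p$. Let $\Delta\in\mathbb S$ be random with $\|\Delta\|_F\le\delta\le10^{-3}$, and set*
$$\alpha=\max_{A\in\mathbb S,\ \|A\|_F=1}\mathbb E(A\bullet\Delta)^2,\qquad \eta=\sqrt{p/n}+n^{-1/4}+\delta .$$
*Then every algorithm with $m$ measurements satisfies*
$$\mathbb E_\Delta\,\mathrm{KL}(\mathbb P_I\,\|\,\mathbb P_{I+\Delta})\le(1+C\eta)\frac{nm\alpha}{4}+\frac Cn .$$

To interpret the bound, note that under $\Sigma=I$ a unit-norm measurement has variance $2/n$. If the noise were Gaussian, shifting its mean by $A\bullet\Delta$ would contribute $n(A\bullet\Delta)^2/4$ to the divergence.

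For the proof we may condition on the seed and let the algorithm measure $W$. By Gram–Schmidt we may assume that $A_1,\dots,A_m$ are orthonormal, replacing any redundant measurement by a new one. In particular $1\le m\le\dim\mathbb S$. A sequence of answers $y\in\mathbb R^m$ determines the $A_t$, the orthogonal projection $P$ onto their span, and the affine slice
$$V_y=\{W\in\mathbb S:A_t\bullet W=y_t\text{ for all }t\}.$$
We write $P^\perp=\mathrm{Id}-P$. An integral over a zero-dimensional slice means evaluation at its single point.

**Lemma 1.** *If $W$ has density $f$, then $T$ has density $f_T(y)=\int_{V_y}f$. Given $T=y$, the matrix $W$ has density $f/f_T(y)$ on $V_y$. The same holds for every initial part of the transcript.*

For $\Sigma=I$, the density is $f(W)\propto(\det W)^ae^{-\operatorname{tr}W/2}$ on the positive definite cone, where $a=(n-p-1)/2$. Define the noise and the score by
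$$Y=W-nI,\qquad D=\nabla\log f=aW^{-1}-I/2 .$$
The next two lemmas limit how well an algorithm can align its measurements with $Y$ and $D$. They assume $\Sigma=I$ and $n\ge\max(2p,n_0)$, for an absolute constant $n_0$.

**Lemma 2.**

*(i) $\mathbb E\|PD\|_F^2\le Cm/n$.*

*(ii) $\mathbb E[D\bullet P\mathcal BW+\operatorname{tr}(P\mathcal B)]=0$ for every fixed linear operator $\mathcal B$ on $\mathbb S$.*

*(iii) $\mathbb E\,\|\mathbb E[Y\mid T]\|_F^2\le Cmn$.*

**Lemma 3.** *Let $\mathcal B$ be a random self-adjoint operator on $\mathbb S$, independent of $W$, such that $\mathbb E\|\mathcal BA\|_F^2\le b\|A\|_F^2$ for every fixed $A$. Then*
$$\mathbb E\|P\mathcal BY\|_F^2\le Cbmn,\qquad \mathbb E\|P\mathcal BD\|_F^2\le Cbm/n .$$

Theorem 1 follows by a transport argument. The map $W\mapsto\Sigma^{1/2}W\Sigma^{1/2}$ carries one Wishart law to the other, but it changes the answers. We remove the measured component of its displacement, which gives a map preserving each slice. By Lemma 2(ii), the first-order cost of this correction cancels in expectation against the Jacobian. Lemma 3 controls the second-order cost.

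## 4 Relation between sample size, correlation strength and number of measurements

Let $F$ be a matching on $\{1,\dots,p\}$, that is, a set of disjoint pairs. Let $\Sigma_F$ have unit diagonal, the value $\rho>0$ at the pairs of $F$, and zeros elsewhere. An algorithm *recovers $s$ pairs with error $\epsilon$* if, for every $F$ with $|F|\le s$, it outputs $F$ with probability at least $1-\epsilon$ on $N(0,\Sigma_F)$ data.

### 4.1 The lower bound

**Theorem 2.** *Let $n\ge2p$, $\rho\le1/2000$ and $1\le s\le p/2$. Set $\eta=\sqrt{p/n}+n^{-1/4}+\rho$. If an algorithm with $m$ measurements recovers $s$ pairs with error $\epsilon\in(0,1)$, then*
$$\frac{(1+C\eta)\,mn\rho^2}{(p-2s+2)(p-2s+1)}\ \ge\ (1-\epsilon)\log\frac s\epsilon-\log2-\frac Cn .\tag{1}$$
*In particular, for $\epsilon=1/3$ and $p\ge C$, we have $mn\ge c\,p^2\log(2s)/\rho^2$.*

**Remark 1.** It is noted in [1] that $p^\theta$ trees detect correlations of order $\sqrt{p^{1-\theta}/n}$ in about $np^{1+\theta}$ operations. This equals $p^2/\rho^2$. Hence, under the assumptions of Theorem 2, that tradeoff is optimal among inner-product algorithms up to logarithmic factors.

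**Remark 2.** One can also keep only $C\log p/\rho^2$ samples, when that many are available, and threshold their full covariance matrix. This costs $O(p^2\log p/\rho^2)$ operations. Under the assumptions of Theorem 2, with $s\ge p^{c}$, no inner-product algorithm improves on it by more than a constant factor.

### 4.2 A matching algorithm

Given a row $k$ and a set $U$ of columns, draw independent random signs $\sigma_j$ and measure $y=\langle\mathbf x_k,\sum_{j\in U}\sigma_j\mathbf x_j\rangle$. For $j\in U$, let $\hat S_{kj}$ be the average of $\sigma_jy$ over $\ell$ independent repetitions. We call this procedure $\mathtt{Estimate}(k,U,\ell)$.

**Algorithm 1** (parameter $0<\xi\le1/4$).

1. Set $v=(1+\xi)p/n$ and $\ell=\lceil v\log s/((1-3\xi)^2\rho^2)\rceil$. For each $k$, run $\mathtt{Estimate}(k,\{j:j\ne k\},\ell)$. Keep the pairs with $(\hat S_{kj}+\hat S_{jk})/2\ge\xi\rho$.
2. For $t=1,2,\dots$, set $\gamma_t=s^{-2^t}$ and let $U_k$ be the remaining partners of $k$. Put
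$$v_k=4\rho^2+2\sqrt{p|U_k|}/n,\qquad \ell_k=\lceil32v_k\log(2/\gamma_t)/\rho^2\rceil .$$
Run $\mathtt{Estimate}(k,U_k,\ell_k)$ for each $k$, and keep a remaining pair $k<j$ if $\hat S_{kj}\ge\rho/2$.
3. After the first round with $\gamma_t\le p^{-3}$, return the remaining pairs.

**Theorem 3.** *Let $p\to\infty$ with $s\le p/2$ and*
$$s\to\infty,\qquad \frac np\to\infty,\qquad \frac{n\rho^2}{\log p}\to\infty,\qquad \frac{n\rho^2\log p}{p\log s}\to0 .$$
*Set $m_0=p^2\log s/(n\rho^2)$ and fix $\zeta>0$.*

*(i) For small enough $\xi$, Algorithm 1, stopped after $(1+\zeta)m_0$ inner products, recovers $s$ pairs with error tending to zero.*

*(ii) No algorithm with at most $(1-\zeta)m_0$ measurements recovers $s$ pairs with error tending to zero.*

Part (i) counts inner products only. The next section also accounts for the remaining operations.

## 5 Approximately sparse matrices

We now consider the worst-case problem of [1]: return $J_\mu(S)$ with probability at least $2/3$, for every input whose sample covariance matrix is sparse. In this section $q$, the integer $r\ge2$ and the ratio $R/\mu\in(0,1/2)$ are fixed, and implied constants may depend on them. A large diagonal entry counts towards $r$.

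**Theorem 4.** *Let $2\le q<\infty$ and $n\ge C_0p$, where $C_0$ depends only on $q$ and $R/\mu$. For $(r,\mu,R,q)$-sparse matrices:*

*(i) every algorithm needs $\Omega(p^{2-2/q}\log p)$ measurements;*

*(ii) some inner-product algorithm uses $O(p^{2-2/q}\log p)$ measurements and $O(np^{2-2/q}\log p)$ operations in total.*

*In particular, for $q=2$ the optimal runtime of an inner-product algorithm is $\Theta(np\log p)$.*

**Remark 3.** For $q=2$, a sample size of order at least $p$ is already implicit in the sparsity assumption. If $S$ has unit diagonal and is $(r,\mu,R,2)$-sparse, then $n\ge\operatorname{rank}S\ge(\operatorname{tr}S)^2/\|S\|_F^2\ge p/(r+R^2)$.

Below $q=2$, a full logarithm is no longer needed.

**Theorem 5.** *Let $1\le q<2$ and $n>p$.*

*(i) For matrices that are $(r,\mu,R,q)$-sparse on average, and hence for $(r,\mu,R,q)$-sparse ones, $O(p(\log p)^{q/2}\log\log p)$ measurements suffice.*

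*(ii) For matrices that are $(r,\mu,R,q)$-sparse on average, $\Omega(p(\log p)^{q/2})$ measurements are necessary.*

*(iii) For $(r,\mu,R,q)$-sparse matrices, $\Omega(p(\log p)^{2-2/q})$ measurements are necessary.*

The measurements in part (i) are general linear functions of $S$, and we make no runtime claim for them. Table 1 collects the bounds.

| Sparsity assumption | Lower bound | Upper bound |
|---|---|---|
| $1\le q<2$, every row | $p(\log p)^{2-2/q}$ | $p(\log p)^{q/2}\log\log p$ |
| $1\le q<2$, on average | $p(\log p)^{q/2}$ | $p(\log p)^{q/2}\log\log p$ |
| $q=2$, every row | $p\log p$ | $p\log p$ |
| $2<q<\infty$, every row | $p^{2-2/q}\log p$ | $p^{2-2/q}\log p$ |

*Table 1: Number of measurements, up to constants, for $n\ge C_0p$. At $q=2$, the bound for the tree algorithm of [1] is $O(p\log^2p)$.*

## 6 Summary

For inner-product algorithms, with fixed sparsity parameters, $r\ge2$ and $n\ge Cp$, the runtime of [1] can be improved by one logarithmic factor and no more. Gaussian samples from an exactly sparse population matrix already force this cost. The $L_2$-norm is a transition point: a smaller exponent $q$ saves a power of $\log p$ measurements, and a larger one costs a power of $p$.

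Several questions remain. Theorem 1 relies on the log-concave Wishart density, and our argument does not extend to $n<p$. We have not determined the optimal dependence on a growing $r$, nor closed the gap in the first row of Table 1. Finally, our lower bounds do not cover algorithms that read individual observations.

## A Appendix - Proofs

### A.1 Standard facts on the Wishart distribution

Let $\Sigma=I$ and $n\ge\max(2p,n_0)$, so that $n/5\le a\le n/2$. We use two tail bounds. First, the eigenvalues of $W^{1/2}$ lie within $\sqrt p+u$ of $\sqrt n$ with probability at least $1-2e^{-u^2/2}$ [17, Corollary 5.35]. Second, [18, Proposition A.3] implies that $\Pr[\|W^{-1}\|\ge30u/n]\le u^{-n/4}$ for $u\ge1$. Consequently,
$$\mathbb E\|W\|^k\le Cn^k,\qquad\mathbb E\|W^{-1}\|^k\le Cn^{-k}\qquad(1\le k\le8).$$

Put $\eta_0=\sqrt{p/n}+n^{-1/4}$, which is at most $3/4$ for large $n_0$. Let $\mathcal G$ be the event that the eigenvalues of $W/n$ lie in $[(1-\eta_0)^2,(1+\eta_0)^2]\subset[1/16,4]$. Then $\Pr[\mathcal G^c]\le2e^{-\sqrt n/2}$. By Cauchy–Schwarz,
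$$\mathbb E\big[|X|\mathbf 1_{\mathcal G^c}\big]\le C/n\quad\text{whenever}\quad|X|\le Cn^{4}(1+\|W\|+\|W^{-1}\|)^4 .\tag{2}$$

The Hessian of $-\log f$ is $H[U,U']=a\operatorname{tr}(W^{-1}UW^{-1}U')$. It satisfies
$$a\|W\|^{-2}\|U\|_F^2\le H[U,U]\le a\|W^{-1}\|^2\|U\|_F^2 .\tag{3}$$
Since $a>2$, the density $f$, extended by zero, is twice continuously differentiable on $\mathbb S$. It decays exponentially together with these derivatives. We may therefore integrate by parts on any affine subspace without boundary terms.

### A.2 Proof of Lemma 1

By induction on $t$, the matrices producing the answers $y_1,\dots,y_{t-1}$ form exactly the slice defined by those answers. On this slice $A_t$ is constant, has unit norm, and is parallel to the slice. By Fubini's theorem, an integral over the slice equals the integral over $y_t\in\mathbb R$ of the integrals over its sections $A_t\bullet W=y_t$. Iterating gives
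$$\int_{\mathbb S}h=\int_{\mathbb R^m}\Big(\int_{V_y}h\Big)dy$$
for every Borel $h\ge0$. The claims follow from this identity. ∎

### A.3 Proof of Lemma 2

*Proof of (i) and (ii).* Condition on the first $t-1$ answers. Then $A_t$ is a fixed direction parallel to the current slice. The integral of $\partial_{A_t}^2f=((D\bullet A_t)^2-H[A_t,A_t])f$ over that slice vanishes. Hence, by (3),
$$\mathbb E(D\bullet A_t)^2=\mathbb E\,H[A_t,A_t]\le a\,\mathbb E\|W^{-1}\|^2\le C/n .$$
The integral of $\partial_{A_t}\big((A_t\bullet\mathcal BW)f\big)$ also vanishes, so
$$\mathbb E\big[(D\bullet A_t)(A_t\bullet\mathcal BW)+A_t\bullet\mathcal BA_t\big]=0 .$$
Summing over $t$ proves both statements.

*Proof of (iii).* Condition on $T$. Let $M=\mathbb E[Y\mid T]$ and define $\mathcal MB=MB+BM$. If $M$ has eigenvalues $\lambda_i$, then $\mathcal M$ has eigenvalues $\lambda_i+\lambda_j$ for $i\le j$. Thus $\operatorname{tr}\mathcal M=(p+1)\operatorname{tr}M$, and the Hilbert–Schmidt norm of $\mathcal M$ is at most $2\sqrt p\,\|M\|_F$. Moreover,
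$$D\bullet\mathcal MW+\operatorname{tr}\mathcal M=(2a+p+1)\operatorname{tr}M-M\bullet W=-M\bullet Y .$$
Integrating by parts along each vector of an orthonormal basis parallel to $V_T$ gives
$$\mathbb E[D\bullet P^\perp\mathcal MW+\operatorname{tr}(P^\perp\mathcal M)\mid T]=0 .$$
Combining the last two displays,
$$\|M\|_F^2=-\mathbb E[PD\bullet\mathcal MW\mid T]-\operatorname{tr}(P\mathcal M).$$
We have $\|\mathcal MW\|_F\le2\|W\|\|M\|_F$ and $|\operatorname{tr}(P\mathcal M)|\le2\sqrt{mp}\,\|M\|_F$. Therefore
$$\|M\|_F\le2\,\mathbb E\big[\|W\|\|PD\|_F\mid T\big]+2\sqrt{mp}.$$
Square and take expectations. On $\mathcal G$ use $\|W\|\le4n$ and part (i), and on $\mathcal G^c$ use (2). This gives $\mathbb E\|M\|_F^2\le Cmn$. ∎

### A.4 Proof of Lemma 3

We use the Brascamp–Lieb inequality [19, 20]. For a probability density $e^{-\varphi}$ on an open convex set, with $\nabla^2\varphi$ positive definite, it states that
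$$\operatorname{Var}h\le\mathbb E\sup_{U\ne0}\frac{(\partial_Uh)^2}{\nabla^2\varphi[U,U]} .$$
Apply it on the positive definite part of $V_T$, and enlarge the supremum to all $U\in\mathbb S$. Let $B$ be fixed given $T$. Then $\partial_U(B\bullet Y)=B\bullet U$ and $\partial_U(B\bullet D)=-H[B,U]$. By (3) and Cauchy–Schwarz,
$$\operatorname{Var}(B\bullet Y\mid T)\le\frac{\mathbb E[\|W\|^2\mid T]}a\|B\|_F^2,\qquad
\operatorname{Var}(B\bullet D\mid T)\le a\,\mathbb E[\|W^{-1}\|^2\mid T]\,\|B\|_F^2 .$$

For $X\in\{Y,D\}$, separating the conditional mean from the fluctuation gives
$$\mathbb E\big[\|P\mathcal BX\|_F^2\mid T,\mathcal B\big]\le\big\|\mathcal B\,\mathbb E[X\mid T]\big\|_F^2+\sum_{t=1}^m\operatorname{Var}\big((\mathcal BA_t)\bullet X\mid T,\mathcal B\big).$$
Average first over $\mathcal B$ and then over $T$. For $X=Y$, Lemma 2(iii) yields the bound $Cbmn$. For $X=D$, integration by parts on $V_T$ shows that $\mathbb E[P^\perp D\mid T]=0$. Hence $\mathbb E\|\mathbb E[D\mid T]\|_F^2\le\mathbb E\|PD\|_F^2$, and Lemma 2(i) yields the bound $Cbm/n$. ∎

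### A.5 Proof of Theorem 1

The divergence between the two full Wishart laws is at most $n\delta^2$. So the term $C/n$ covers $n<n_0$, and we assume $n\ge n_0$. Throughout, $W$ has density $f$ and is independent of $\Delta$.

*Step 1: the operators.* Let $L=(I+\Delta)^{1/2}$ and define
$$\mathcal LB=LBL,\qquad\mathcal K=\mathcal L-\mathrm{Id},\qquad\mathcal K'=\mathcal L^{-1}-\mathrm{Id}.$$
These operators are self-adjoint, $\mathcal L$ is positive definite, and $\|\mathcal L^{-1}\|\le1/(1-\delta)$. The Wishart density for $\Sigma=I+\Delta$ is $g(W)=f(\mathcal L^{-1}W)/\det\mathcal L$.

In an eigenbasis of $\Delta$, with eigenvalues $d_i$, the operator $\mathcal L$ multiplies entry $(i,j)$ by $\sqrt{(1+d_i)(1+d_j)}$. This number and its reciprocal are within $2\max(|d_i|,|d_j|)$ of one. Thus
$$\max\big(\|\mathcal KB\|_F^2,\|\mathcal K'B\|_F^2\big)\le8\|\Delta B\|_F^2 .\tag{4}$$
For a unit vector $v$, each coordinate of $\Delta v$ has the form $A\bullet\Delta$ with $\|A\|_F\le1$. So $\mathbb E\|\Delta v\|^2\le p\alpha$. By (4), Lemma 3 applies to both $\mathcal K$ and $\mathcal K'$ with $b=8p\alpha$.

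Since $\mathcal KW=n\Delta+\mathcal KY$ and $\mathbb E\|P\Delta\|_F^2\le m\alpha$, we obtain
$$\big(\mathbb E\|P\mathcal KW\|_F^2\big)^{1/2}\le n\sqrt{m\alpha}\,\big(1+C\sqrt{p/n}\big),\qquad
\big(\mathbb E\|P\mathcal K'D\|_F^2\big)^{1/2}\le C\sqrt{m\alpha}\sqrt{p/n}.\tag{5}$$

*Step 2: transport within a slice.* Fix $\Delta$ and $y$, and set
$$\Phi(W)=W+P^\perp\mathcal KW=\mathcal L(W-U),\qquad U=\mathcal L^{-1}P\mathcal KW .$$
The map $\Phi$ sends $V_y$ to itself. Its linear part along $V_y$ is the compression of $\mathcal L$ to the range of $P^\perp$. This compression is positive definite, so $\Phi$ is a bijection of $V_y$ with constant Jacobian $J>0$.

The determinant of a positive definite matrix is at most the product of the determinants of its two diagonal blocks. Together with $x\le e^{x-1}$, this gives $\det\mathcal L\le Je^{\operatorname{tr}(P\mathcal K)}$. Hence
$$g_T(y)=J\int_{V_y}g\circ\Phi\ \ge\ e^{-\operatorname{tr}(P\mathcal K)}\int_{V_y}f(W-U)\,dW .$$

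On $\mathcal G$, inequality (4) gives $\|U\|_F\le24\delta n$. Every matrix on the segment from $W$ to $W-U$ therefore has smallest eigenvalue at least $n((1-\eta_0)^2-24\delta)\ge n/32$. By Taylor's theorem, (3) and $a\le n/2$,
$$\log f(W-U)\ge\log f(W)-D\bullet U-\frac{1+C\eta}{4n}\|P\mathcal KW\|_F^2 .$$
Consequently,
$$g_T(y)\ge\int_{V_y\cap\mathcal G}fe^{-h},\qquad h=\operatorname{tr}(P\mathcal K)+D\bullet U+\frac{1+C\eta}{4n}\|P\mathcal KW\|_F^2 .\tag{6}$$

*Step 3: the expected cost.* We have
$$D\bullet U=D\bullet P\mathcal KW+(P\mathcal K'D)\bullet(P\mathcal KW).$$
By Lemma 2(ii), the first term cancels $\operatorname{tr}(P\mathcal K)$ in expectation. By (5), the second has expectation at most $Cnm\alpha\sqrt{p/n}$. Using (5) also for the last term of $h$,
$$\mathbb Eh\le(1+C\eta)\,nm\alpha/4 .\tag{7}$$

*Step 4: the divergence.* Fix $\Delta$ again. Write $f_T=u+w$, where $u(y)=\int_{V_y\cap\mathcal G}f$ and $w(y)=\int_{V_y\setminus\mathcal G}f$. Apply Jensen's inequality to (6), and to the bound $g_T\ge\int_{V_y\setminus\mathcal G}g$. This gives
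$$u\log\frac u{g_T}\le\int_{V_y\cap\mathcal G}fh,\qquad w\log\frac w{g_T}\le\int_{V_y\setminus\mathcal G}f\log\frac fg .$$
By the log-sum inequality,
$$f_T\log\frac{f_T}{g_T}\le u\log\frac u{(1-1/n)g_T}+w\log\frac w{g_T/n}.$$
Integrating over $y$ and averaging over $\Delta$,
$$\mathbb E_\Delta\mathrm{KL}(\mathbb P_I\|\mathbb P_{I+\Delta})\le\mathbb E[h\mathbf 1_{\mathcal G}]+\mathbb E\Big[\mathbf 1_{\mathcal G^c}\log\frac fg\Big]+\frac2n+\Pr[\mathcal G^c]\log n .$$
Both $h$ and
$$\log(f/g)=\tfrac n2\log\det(I+\Delta)+\tfrac12\big((I+\Delta)^{-1}-I\big)\bullet W$$
satisfy the growth condition in (2). The right side is thus at most $\mathbb Eh+C/n$, and (7) completes the proof. ∎

### A.6 Proof of Theorem 2

The factor $\log s$ comes from the following testing argument, in the spirit of [14, 15].

**Lemma 4.** *Let $F$ be a random set of size $s$, let $e$ be a uniform element of $F$, and put $F'=F\setminus\{e\}$. Suppose that, for each possible value $G$ of $F$ or $F'$, an algorithm outputs $G$ with probability at least $1-\epsilon$ under a transcript law $\mathbb Q_G$. Then*
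$$\mathbb E\,\mathrm{KL}(\mathbb Q_{F'}\|\mathbb Q_F)\ge(1-\epsilon)\log(s/\epsilon)-\log2 .$$

*Proof.* Let $z=\mathbb Q_F[\text{output}=F']$. For fixed $F$, the $s$ choices of $e$ correspond to disjoint error events, so $\mathbb Ez\le\epsilon/s$. Data processing, applied to the event that the output is $F'$, gives $\mathrm{KL}(\mathbb Q_{F'}\|\mathbb Q_F)\ge(1-\epsilon)\log(1/z)-\log2$. Jensen's inequality finishes the proof. ∎

*Proof of Theorem 2.* Take $F$ uniform among matchings of size $s$. Given $F'$, the pair $e$ is uniform among the $N=\binom{p-2s+2}2$ pairs of unmatched variables.

Multiply each observation by $\Sigma_{F'}^{-1/2}$. Linear measurements of $S$ become linear measurements of the new sample covariance matrix. The population matrices $\Sigma_{F'}$ and $\Sigma_F$ become $I$ and $I+\Delta_e$, where $\Delta_e$ equals $\rho$ at the two positions of $e$ and zero elsewhere.

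The matrices $\Delta_e$ are orthogonal and have squared norm $2\rho^2$, so $\alpha\le2\rho^2/N$. By Theorem 1,
$$\mathbb E\,\mathrm{KL}(\mathbb P_{\Sigma_{F'}}\|\mathbb P_{\Sigma_F})\le(1+C\eta)\frac{mn\rho^2}{2N}+\frac Cn .$$
Lemma 4 now gives (1). For the last statement, apply (1) with $\min(s,\lfloor p/4\rfloor)$ in place of $s$, and note that $\frac23\log3>\log2$. ∎

### A.7 Proof of Theorem 3

**Lemma 5.** *Let the data be $N(0,\Sigma_F)$, with $\rho\le1/2$ and $n\ge p\to\infty$. Fix $q\ge2$, and let $\kappa_q$ be the $L_q$-norm of a standard Gaussian variable. Let $\nu_k$ be the vector of those entries $S_{kj}$ for which $(\Sigma_F)_{kj}=0$. With probability $1-o(1)$, uniformly in $F$,*
$$\max_{i,j}|S_{ij}-(\Sigma_F)_{ij}|\le C\sqrt{\frac{\log p}n},\qquad\max_k\|\nu_k\|_q\le(1+o(1))\frac{\kappa_qp^{1/q}}{\sqrt n}.$$

*Proof.* The first bound follows from Bernstein's inequality and a union bound. Given $\mathbf x_k$, the vector $\sqrt{n/S_{kk}}\,\nu_k$ is centered Gaussian, with unit variances and a covariance matrix of norm at most $2$. Its $L_q$-norm has mean at most $\kappa_qp^{1/q}$ and is a $\sqrt2$-Lipschitz function of a standard Gaussian vector. Gaussian concentration bounds the deviation by $C\sqrt{\log p}=o(p^{1/q})$, simultaneously for all $k$. Finally, $S_{kk}=1+o(1)$ by the first bound. ∎

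*Proof of (ii).* The assumptions imply $\rho^2=o(p/n)$, so $\eta\to0$. Put $s'=\min(s,\lfloor p/\log p\rfloor)$. Then $s'=o(p)$ and $\log s'=(1-o(1))\log s$. Applying (1) with $s'$ and a fixed $\epsilon<\min(\zeta,1)$ gives $m\ge(1-\epsilon-o(1))m_0$.

*Proof of (i).* Fix data satisfying Lemma 5 for $q=2$ and $q=4$. For large $p$ the following hold:

- Entries at pairs of $F$ lie in $[(1-\xi)\rho,2\rho]$. All other off-diagonal entries are at most $\xi\rho/2$ in absolute value.
- The off-diagonal part of each row has squared norm at most $v$.
- For every $U\not\ni k$, we have $\sum_{j\in U}S_{kj}^2\le4\rho^2+\sqrt{|U|}\,\|\nu_k\|_4^2\le4\rho^2+2\sqrt{p|U|}/n$.

The error of $\mathtt{Estimate}$ is a weighted sum of independent signs. If $\sum_{j\in U}S_{kj}^2\le v'$, Hoeffding's inequality gives
$$\Pr[|\hat S_{kj}-S_{kj}|\ge u]\le2e^{-\ell u^2/(2v')}.$$
For the average of two independent rows in Step 1, the bound is $2e^{-\ell u^2/v}$.

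Step 1 therefore discards a given pair of $F$ with probability at most $2s^{-(1-2\xi)^2/(1-3\xi)^2}=o(1/s)$. It keeps any other given pair with probability at most $\gamma_0:=2s^{-\xi^2/4}$. Conditionally on the past, round $t$ misclassifies a remaining pair with probability at most $\gamma_t$. The total error probability is at most
$$o(1)+s\sum_{t\ge1}\gamma_t+p^2\cdot p^{-3}=o(1).$$

Step 1 uses at most $(1+\xi)(1-3\xi)^{-2}m_0+p$ inner products. Before round $t$ we have $\mathbb E|U_k|\le1+p\gamma_{t-1}$, and the last round satisfies $2^t\log s\le6\log p$. By concavity of the square root, the expected number of inner products in Step 2 is at most
$$Cp\log p+Cm_0\sum_t2^t\big(p^{-1/2}+\sqrt{\gamma_{t-1}}\big).$$
The first term is $o(m_0)$ by assumption. The sum, taken over the rounds performed, tends to zero because $p,s\to\infty$. Markov's inequality and a small enough choice of $\xi$ complete the proof. ∎

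### A.8 Proof of Theorem 4

*Proof of (i).* Put $\lambda=R/\mu$ and
$$\rho=\frac{4\kappa_qp^{1/q}}{\lambda\sqrt n},\qquad s=\lfloor p/4\rfloor .$$
For large enough $C_0$ we have $\rho\le1/2000$ and $n\ge2p$. By rescaling the data we may assume $\mu=\rho/2$.

Draw the data from $N(0,\Sigma_F)$ with $|F|\le s$. Since $\sqrt{\log p/n}=o(\rho)$, Lemma 5 shows that, with probability $1-o(1)$, the diagonal entries and the entries at $F$ exceed $\mu$, while $\|\nu_k\|_q\le R$ for every $k$. On this event $S$ is $(2,\mu,R,q)$-sparse and $J_\mu(S)$ determines $F$.

The algorithm thus recovers $s$ pairs with error $0.4$ for large $p$. By (1),
$$m\ge c\,\frac{p^2\log p}{n\rho^2}=\Omega(p^{2-2/q}\log p).$$

*Proof of (ii).* We recall the CountSketch guarantee [4]. Suppose a vector of length at most $p^2$ has squared norm at most $v$ after deleting $r$ entries. Hash its coordinates, with random signs, into $B=\lceil8r+128v/\mu^2\rceil$ buckets, and measure the bucket sums. By a collision bound and Chebyshev's inequality, this estimates any given coordinate within $\mu/4$ with probability at least $3/4$.

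Medians over $O(\log p)$ repetitions achieve this accuracy for all coordinates with probability at least $1-p^{-2}$. The estimates of absolute value at least $3\mu/4$ then include all large entries, and there are at most $r+4v/\mu^2$ of them. We measure these candidates directly, and abort if there are more.

Apply this to each row of $S$, using the same hash functions and signs in all rows. Hölder's inequality allows $v=p^{1-2/q}R^2$. The signed bucket sums of the vectors $\mathbf x_j$ cost $O(np\log p)$ operations. There are $O(pB\log p)$ inner products, and the medians cost $O(p^2\log p)$ operations. Since $n\ge p$ and $B=O(p^{1-2/q})$, the bounds follow. ∎

### A.9 Proof of Theorem 5

*Proof of (i).* We use [16, Theorem 3.7]. For $x\in\mathbb R^N$, it finds a set $U$ of at most $2k$ coordinates using $O(k\log\log N)$ adaptive linear measurements. With probability at least $0.9$, the norm $\|x_{U^c}\|_2$ is at most twice the $L_2$-norm of $x$ outside its $k$ largest entries.

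Regard $S$ as a vector, and take $K=\lceil(\log p)^{q/2}\rceil$ and $k=p(r+K)$. Delete the large entries and the next $pK$ largest ones. Each remaining entry is at most $RK^{-1/q}$ in absolute value, so the remainder has squared norm at most
$$(RK^{-1/q})^{2-q}\,pR^q=pR^2K^{1-2/q}.$$
Measure the entries of $U$ directly. Apply CountSketch to the rest, with no deleted entries and $v=4pR^2K^{1-2/q}$. The total number of measurements is
$$O\big(pK\log\log p+pK^{1-2/q}\log p\big)=O\big(p(\log p)^{q/2}\log\log p\big).$$

*Proof of (ii) and (iii).* Fix a $K$-regular bipartite graph with $\lfloor p/2\rfloor$ variables on each side. For a matching $F$ in this graph, put
$$S_e=\tau g_e+2\mu\,\mathbf 1[e\in F]$$
at the two positions of each edge $e$, where the $g_e$ are independent standard Gaussians. Set the diagonal to $\mu(K+3)$ and all other entries to zero. If all $|\tau g_e|<\mu$, then $S$ is diagonally dominant, and so it is the sample covariance matrix of some $n$ points. Its large entries are then exactly the diagonal and $F$.

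For (ii), take $K=\lfloor(\log p)^{q/2}\rfloor$ and $\tau=R/(4\sqrt{\log p})$. With probability $1-o(1)$, all $|g_e|\le3\sqrt{\log p}$, and the law of large numbers gives $2\sum_e|\tau g_e|^q\le pR^q$. So $S$ is sparse on average.

For (iii), take $K=\lceil\log p\rceil$ and $\tau=RK^{-1/q}/4$. With probability $1-o(1)$, the $K$ Gaussians in every row have $L_2$-norm at most $3\sqrt K$, and hence $L_q$-norm at most $3K^{1/q}$. So $S$ is sparse in every row.

In both cases the algorithm recovers $F$ with error at most $0.4$ for large $p$. Apply Lemma 4 with $F$ uniform among the matchings of the graph of size $s=\lfloor p/8\rfloor$. Given $F'$, the edge $e$ is uniform over at least $K(\lfloor p/2\rfloor-2s)\ge Kp/5$ edges.

Orthonormalize the measurements as vectors $a_t$ indexed by the edges. Given the past, each answer is Gaussian with variance $\tau^2$, and adding $e$ shifts its mean by $2\mu a_t(e)$. By the chain rule,
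$$\mathrm{KL}(\mathbb Q_{F'}\|\mathbb Q_F)=\frac{2\mu^2}{\tau^2}\sum_t\mathbb E_{\mathbb Q_{F'}}\,a_t(e)^2 .$$
The average over $e$ is at most $10\mu^2m/(\tau^2Kp)$. Lemma 4 now gives $m\ge c\,pK\tau^2\log p/\mu^2$. Substituting the two choices of $K$ and $\tau$ proves (ii) and (iii). ∎
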